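# Exact Solutions for Sensor Scheduling and Nonlinear Coding over a Uniform Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an i.i.d. source with an even log-concave density. It pays for each transmission and signals under a power constraint over an additive uniform noise channel. For every power level and communication cost, we find the jointly optimal schedule, encoder and decoder among strategies whose encoder is odd, monotone or sign-preserving. The schedule is a threshold rule, and the code solves a convex program. The restriction on the encoder is unnecessary if the source is uniform, or if the input amplitude is limited to the width of the noise.

When a side channel carries the sign of the source, we find the optimum over all strategies in two cases. One is the uniform source with no amplitude limit. The other is any even log-concave source, provided that the channel input is nonnegative and the communication cost is at least an explicit constant. Unrestricted optimality for Gaussian and Laplace sources with unbounded two-sided inputs is not proved.

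## I. Introduction

A battery-powered sensor that reports to a remote estimator must decide which measurements are worth sending and how to represent them on the channel. The two decisions interact. The schedule determines the distribution that the encoder sees, and the quality of the code determines what a transmission is worth.

For a noiseless channel, threshold schedules were studied by Imer and Başar [3], and proved optimal by Lipsa and Martins [4] and Nayyar *et al.* [5]. Gao, Akyol and Başar [1] introduced channel noise, and proposed a threshold schedule with a piecewise affine code for a Laplace source and gamma noise at one power level. In [2] they treated log-concave sources, with piecewise affine coding as an assumption.

The obstacle to removing that assumption is the zero-delay coding problem inside the scheduling problem. It has been solved when a single-letter code meets Shannon's bound [6], [7]. Akyol *et al.* [8] derived necessary conditions and numerical designs, and noted that no closed form was known beyond the Gaussian source and channel. Varasteh *et al.* [9] found the best symmetric encoder for a receiver with a one-bit front end.

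This paper shows that uniform noise admits exact solutions at every signal-to-noise ratio, with codes that are in general nonlinear. The channel acts as a quantizer with a random offset. We design a separate quantizer for each offset, as though the sensor knew it, and then prove that one encoder realizes all of these quantizers at once. For even log-concave sources the results are as follows.

1. Without a side channel, a convex program gives the optimum over odd, monotone and sign-preserving encoders. It gives the optimum over all encoders if the source is uniform or the amplitude is at most the noise width (Theorem 1).
2. The resulting encoder satisfies an explicit difference equation. For unbounded sources and unlimited amplitude, it grows like $|x|^{2/3}$ (Theorem 2).
3. For a uniform source and unlimited amplitude, the zero-delay coding problem and the scheduling problem of [1] are solved in closed form over all strategies (Theorem 3).
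4. With the side channel of [1] and nonnegative inputs, a convex program gives the optimum over all strategies once the communication cost reaches an explicit constant. For smaller costs it gives the optimum over strategies with symmetric schedules (Theorem 4).

## II. Problem Formulation

### A. System Model

At times $t=1,\dots,T$ the sensor observes an i.i.d. real source $X_t$ and chooses $U_t\in\{0,1\}$. If $U_t=1$, it pays $c\ge0$ and the encoder chooses a channel input $Y_t$. If $U_t=0$, then $Y_t=0$. The decoder receives
$$\tilde Y_t=Y_t+V_t,$$
where the noise $\{V_t\}$ is i.i.d. and independent of the source. For given $P_T>0$ and $A\in(0,\infty]$, the input must satisfy
$$\mathbb E[Y_t^2]\le P_T\,\mathbb P(U_t=1),\qquad |Y_t|\le A. \tag{1}$$
The first inequality is the power constraint of [1]. The value $A=\infty$ means that there is no amplitude limit. When a side channel is present, the decoder also receives $S_t=U_t\operatorname{sgn}(X_t)$.

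### B. Decision Strategies

The scheduling policy $f_t$ and the encoding policy $g_t$ determine $U_t$ and $Y_t$ from $X_{1:t}$. They may also use past channel outputs, although the optimal policies will not. The decoding policy $h_t$ determines $\hat X_t$ from everything received up to time $t$.

A map $g:\mathbb R\to\mathbb R$ is called *regular* if it is odd, or monotone, or sign-preserving in the sense that $xg(x)\ge0$. A strategy is regular if each $g_t$ is a regular function of $X_t$ for every value of the past. Its schedule is *symmetric* if each $f_t$ is an even function of $X_t$ for every value of the past.

### C. Assumptions on the Parameters

The source density $p_X$ is even and log-concave. This covers Gaussian, Laplace and uniform sources. Let $F$ be its distribution function and $Q=F^{-1}$. We use the standard fact that $\mathbb E[X-x\mid X>x]$ is nonincreasing in $x$. In particular,
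$$\mathbb E[X-x\mid X>x]\le \mathbb E|X|,\qquad 0\le x<Q(1). \tag{2}$$

The noise is uniform on an interval, which we normalize to $[-\frac12,\frac12]$. The signal-to-noise ratio is then $\gamma=12P_T$. No relation between $\gamma$ and $p_X$ is assumed.

### D. Optimization Problem

The objective is to minimize
$$J(\mathbf f,\mathbf g,\mathbf h)=\mathbb E\sum_{t=1}^T\left[cU_t+(X_t-\hat X_t)^2\right]$$
subject to (1). We call this *Problem 1* when there is no side channel, and *Problem 2* when there is one. For $A=\infty$, Problem 1 with $c=0$ is the zero-delay coding problem of [8], and Problem 2 is the model of [1] with our source and noise distributions.

## III. Prior WorkWe collect three facts from quantization theory. For a set $B$, write $\mathbb P(B)=\mathbb P(X\in B)$ and
$$z_B=\mathbb E[X\mid X\in B],\qquad \operatorname{var}(B)=\mathbb E[(X-z_B)^2;X\in B].$$
The distortion of a partition is the sum of $\operatorname{var}$ over its cells. Let $D(g)$ be the minimum mean squared error in estimating $X$ from $g(X)+V$.

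The first fact is the equivalence of uniform noise and dithered quantization [10]. Akyol and Rose [11] used it to design randomized quantizers. The capacity of this channel under an average power constraint was recently determined by Zhang [12].

**Lemma 1.** *For every $g$,*
$$D(g)=\int_0^1\sum_{n\in\mathbb Z}\operatorname{var}(B_n(w))\,dw,\qquad B_n(w)=\{x:w+n-1<g(x)\le w+n\}.$$

*Proof.* Given the output $y$, the source has its prior law conditioned on $\{y-\frac12<g\le y+\frac12\}$. The output density at $y$ is the probability of this set. Integrate over $y=w+n-\frac12$. ∎

The second fact is that cells can be replaced by intervals [13].

**Lemma 2.** *Let finitely many sets $B_i$ partition an interval, and let $z_i\in\mathbb R$. Replacing the $B_i$ by intervals with the same probabilities, ordered as the $z_i$ are, does not increase $\sum_i\mathbb E[(X-z_i)^2;X\in B_i]$.*

*Proof.* Only the term $-2\mathbb E[X\sum_i z_i1_{B_i}(X)]$ changes. With both marginal laws fixed, the expectation of a product is largest when the factors are similarly ordered. ∎

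For $0\le a\le b\le1$, let $z(a,b)$ and $C(a,b)$ be the centroid and the distortion of the cell $\{a<F\le b\}$. Thus
$$z(a,b)=\frac1{b-a}\int_a^bQ,\qquad C(a,b)=\int_a^b\big(Q-z(a,b)\big)^2 .$$
The function $C$ is continuous, $C(a,a)=0$, and $C(a,b)=C(1-b,1-a)$. The third fact combines the Monge property of quantization [14] with Fleischer's Hessian computation [15].

**Lemma 3.** *The function $C$ is convex, and there is a kernel $k\ge0$ such that*
$$C(a,b)=\iint_{a<s<s'\le b}k(s,s')\,ds\,ds'. \tag{3}$$

*Proof.* Let $0<a<b<1$. Put $q=b-a$, $r=z(a,b)-Q(a)$, $r'=Q(b)-z(a,b)$, and
$$\pi=\frac{r\,p_X(Q(a))}{q},\qquad \pi'=\frac{r'p_X(Q(b))}{q}.$$
Differentiation gives
$$C_a=-r^2,\qquad C_b=r'^2, \tag{4}$$
$$C_{aa}=\frac{2r^2}{q}\,\frac{1-\pi}{\pi},\qquad C_{bb}=\frac{2r'^2}{q}\,\frac{1-\pi'}{\pi'},\qquad C_{ab}=-\frac{2rr'}{q}.$$
Integration by parts gives
$$q(\pi+\pi'-1)=\int_{Q(a)}^{Q(b)}\big(x-z(a,b)\big)\frac{p_X'(x)}{p_X(x)}\,p_X(x)\,dx .$$
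This is at most zero because $p_X'/p_X$ is nonincreasing. Hence $C_{aa}$ and $C_{bb}$ are positive, and $C_{aa}C_{bb}\ge C_{ab}^2$. Both $C$ and $C_b$ vanish on the diagonal, so (3) holds with $k=-C_{ab}$. The conclusions extend to the boundary by continuity. ∎

**Remark 1.** The idea of optimizing over the law of the channel input comes from [8]. There it is argued that, for every scalar channel, an encoder and decoder that are optimal for each other are globally optimal. We cannot rely on that statement. Let $X$ and $V$ be unit exponential variables. The encoder $X-1$ and its decoder are optimal for each other at unit power, with distortion $1/2$. The encoder $1-X$ has the same power and distortion $1/4$, because $\min(X,V)$ is independent of $V-X$. For this reason we do not use the matching theorem quoted in [1].

## IV. Main Results

For a measurable $G:\mathbb R\to[0,1]$, put $\bar G(u)=|G(u)-1_{\{u>0\}}|$ and
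$$\mathcal P_j(G)=\int 2(|u|-j)_+\,\bar G(u)\,du,\qquad j=0,1 .$$
Call $G$ a *profile* if $G(u)\le G(u+1)$ and $\mathcal P_0(G)<\infty$. Conditions on profiles are understood almost everywhere. Define
$$\mathcal D(G)=\int C\big(G(u),G(u+1)\big)\,du .$$

A profile need not be monotone. It specifies an unrelated interval quantizer, with thresholds $Q(G(w+n))$, for each offset $w\in(0,1)$. The functional $\mathcal D$ is convex by Lemma 3, and $\mathcal P_j$ is affine. If $G$ is the distribution function of $Y$, then $\mathcal P_j(G)=\mathbb E(|Y|-j)_+^2$.

A *$(\theta,A)$-profile*, where $0\le\theta\le1$, satisfies $\bar G\le\theta/2$ and $\bar G=0$ outside $[-A,A]$. It is *flat* if also $\bar G=\theta/2$ on $(-1,1)$. Let $\mathcal K(\theta,A)$ be the set of $(\theta,A)$-profiles that are distribution functions of symmetric laws.

The next lemma shows that designing the quantizers separately gains nothing.

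**Lemma 4.** *For each profile $G$ there is a distribution function $G^\circ$ of a symmetric law such that*
$$\mathcal D(G^\circ)\le\mathcal D(G),\qquad \mathcal P_j(G^\circ)\le\mathcal P_j(G),\quad j=0,1.$$
*If $G$ is a $(\theta,A)$-profile, or a flat one, then so is $G^\circ$.*

*Proof.* For $0<s<1$, let $E_s=\{u:G(u)<s\}$. With $|\cdot|$ denoting Lebesgue measure, put
$$e_+(s)=|E_s\cap(0,\infty)|,\qquad e_-(s)=|(-\infty,0)\setminus E_s|,\qquad e=e_+-e_- .$$
The function $e$ is finite, nondecreasing and left-continuous. It is therefore the quantile function of a distribution function $G^\uparrow$, and $\{G^\uparrow<s\}=(-\infty,e(s))$.

By (3),
$$\mathcal D(G)=\iint_{s<s'}k(s,s')\,\big|\{u\in E_s:u+1\notin E_{s'}\}\big|\,ds\,ds'.$$
The measure in the integrand is at least the positive part of
$$\int\big[1_{E_s}(u)-1_{E_{s'}}(u+1)\big]du=1+e(s)-e(s').$$
For $G^\uparrow$ it equals this positive part. Hence $\mathcal D(G^\uparrow)\le\mathcal D(G)$.

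The weight $(|u|-j)_+$ is nondecreasing in $|u|$, so
$$\mathcal P_j(G)=\int_0^1\!\int_{E_s\triangle(-\infty,0)}2(|u|-j)_+\,du\,ds\ \ge\int_0^1\big[(e_+-j)_+^2+(e_--j)_+^2\big]ds .$$
The last integral is at least $\int_0^1(|e|-j)_+^2\,ds=\mathcal P_j(G^\uparrow)$.

For a $(\theta,A)$-profile we have $|e|\le A$, $e\ge0$ on $(\theta/2,1)$, and $e\le0$ on $(0,1-\theta/2)$. For a flat one we also have $|e|\ge1$ outside $[\theta/2,1-\theta/2]$. Thus $G^\uparrow$ inherits these properties.

Finally, apply to $G^\uparrow$ the symmetrization
$$G(u)\mapsto\tfrac12\big[G(u)+1-G(-u)\big]. \tag{5}$$
It preserves $\mathcal P_j$ and the stated properties. It does not increase $\mathcal D$, by the convexity and symmetry of $C$. ∎

To pass from an encoder to a profile, we must put its cells in order without using more power. The following exchange does this.

**Lemma 5.** *Let $I$ and $I'$ be adjacent intervals, with $I$ on the left, whose union is $\{a<F\le b\}$ with $a+b\ge1$. Let $N$ be a possibly empty set to the left of $I$, and let $\Omega=N\cup I\cup I'$. There is an interval $R$ at the right end of $I\cup I'$ with $\mathbb P(R)\le\mathbb P(I)$ and*
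$$\operatorname{var}(R)+\operatorname{var}(\Omega\setminus R)\le\operatorname{var}(I)+\operatorname{var}(N\cup I').$$
*If $\mathbb P(I)\le\mathbb P(I')$, one can take $\mathbb P(R)=\mathbb P(I)$.*

*Proof.* We may assume that both intervals have positive probability. For $B\subset\Omega$,
$$\operatorname{var}(B)+\operatorname{var}(\Omega\setminus B)=\operatorname{var}(\Omega)-\frac{\mathbb P(B)\mathbb P(\Omega)}{\mathbb P(\Omega\setminus B)}(z_B-z_\Omega)^2 .$$
Let $I^\sharp$ be the interval at the right end with probability $\mathbb P(I)$, so that $z_{I^\sharp}\ge z_I$. We can take $R=I^\sharp$ whenever $z_I+z_{I^\sharp}\ge2z_\Omega$.

*Case I.* Suppose $\mathbb P(I)\le\mathbb P(I')$. The derivative $Q'$ is a nondecreasing function of the distance from $\frac12$. Since $a+b\ge1$, the function $Q(a+s)+Q(b-s)$ is nonincreasing on $(0,\frac{b-a}2]$. Its average over $(0,\mathbb P(I)]$ is $z_I+z_{I^\sharp}$, and its average over $(0,\frac{b-a}2]$ is $2z_{I\cup I'}\ge2z_\Omega$. Take $R=I^\sharp$.

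*Case II.* Suppose $\mathbb P(I)>\mathbb P(I')$. If $z_I\ge z_\Omega$, take $R=I^\sharp$ again. Otherwise $z_I<z_{N\cup I'}$, and every point of $N$ is closer to $z_I$ than to $z_{N\cup I'}$. Moving $N$ into the cell $I$ then does not increase the distortion. Take $R=I'$. ∎

**Lemma 6.** *Let $g$ be bounded. Suppose that $g$ is regular, or $|g|\le1$, or the source is uniform. Then there is a profile $G$ with*
$$\mathcal D(G)\le D(g),\qquad \bar G(u)\le\tfrac12\mathbb P(|g(X)|>|u|).$$

*Proof.* Let $G_g$ be the distribution function of $g(X)$. By (5), it suffices to find a profile with $\mathcal D(G)\le D(g)$ and $\bar G\le\bar G_g$.

*Case I: $g$ is monotone or the source is uniform.* Take $G=G_g$. For monotone $g$, Lemma 1 gives $\mathcal D(G)=D(g)$. For a uniform source, all intervals of a given probability within the support have the same distortion, and no set of that probability has less.

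*Case II: $g$ is sign-preserving.* Fix $w\in(0,1)$. The cells $B_n=B_n(w)$ lie in the positive half-line for $n>0$ and in the negative half-line for $n<0$. Only finitely many are nonempty. We modify them in three steps, none of which increases the distortion.

First, apply Lemma 2 on each half-line, with reproduction points $z_{B_n}$. Each noncentral cell becomes an interval. The central cell $B_0$ has at most one piece on each half-line, and each piece is an interval.

Second, suppose that the positive piece of $B_0$ is nonempty and does not touch the origin. Apply Lemma 5, with this piece as $I'$, its left neighbor as $I$, and the negative piece of $B_0$ as $N$. The piece moves one place toward the origin, and the probability of the neighboring cell does not increase. Repeat until the piece reaches the origin. Do the same on the negative half-line, by reflection. Now $B_0$ is an interval.

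Third, use the last assertion of Lemma 5, with $N$ empty, to exchange adjacent noncentral cells until their probabilities are nonincreasing away from the origin. Renumber the cells from left to right, keeping the index $0$ for the central cell.

Let $G(w+n)$ be the total probability of the new cells with index at most $n$. For $n\ge0$, the number $1-G(w+n)$ is the total probability of the cells on the right after the $n$ largest are removed. No noncentral cell has grown, so
$$1-G(w+n)\le\sum_{i>n}\mathbb P(B_i(w))=1-G_g(w+n).$$
The left side is treated in the same way. The construction uses a bounded number of measurable comparisons, so $G$ is measurable. Lemma 1 gives $\mathcal D(G)\le D(g)$.

*Case III: $g$ is odd.* We have $D(g)=\mathbb EX^2-\int M(y)^2/q(y)\,dy$, where
$$q(y)=\int_0^\infty\big[p_V(y-g(x))+p_V(y+g(x))\big]p_X(x)\,dx,$$
$$M(y)=\int_0^\infty x\big[p_V(y-g(x))-p_V(y+g(x))\big]p_X(x)\,dx .$$
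Replace $g(x)$ by $\operatorname{sgn}(x)|g(x)|$. This preserves $|g|$ and $q$. The bracket in $M(y)$ keeps its modulus and acquires the sign of $y$, so $|M(y)|$ does not decrease. Case II now applies.

*Case IV: $|g|\le1$.* Only $B_{-1}$, $B_0$ and $B_1$ can be nonempty. Make them intervals by Lemma 2. If $B_0$ is at an end, reflect so that it is at the right end, and apply Lemma 5 with $I'=B_0$, $b=1$ and $N$ empty. This puts $B_0$ in the middle without enlarging either of the other cells. Reflect again, if necessary, to put $B_1$ on the right. Define $G$ as in Case II. ∎

We can now solve Problem 1. Consider the convex program
$$J^*=\min\big\{c\theta+\mathcal D(G):\ 0\le\theta\le1,\ G\in\mathcal K(\theta,A),\ \mathcal P_0(G)\le P_T\theta\big\}. \tag{6}$$

**Theorem 1.** *For all $c\ge0$, $P_T>0$ and $A\in(0,\infty]$, the program (6) has a solution $(\theta^*,G^*)$. Let $\beta^*=Q(1-\theta^*/2)$, and use at every time the policies*
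$$f^*(x)=1_{\{|x|>\beta^*\}},\qquad g^*(x)=\inf\{u:G^*(u)\ge F(x)\},$$
$$h^*(y)=z\big(G^*(y-\tfrac12),G^*(y+\tfrac12)\big). \tag{7}$$
*This strategy has cost $TJ^*$ in Problem 1. It is optimal among regular strategies. It is optimal among all strategies if the source is uniform or if $A\le1$.*

*Proof.* The feasible laws have second moment at most $P_T$, so a minimizing sequence has a subsequence along which $\theta$ converges and the laws converge weakly. The constraints pass to the limit, and $\mathcal D$ is lower semicontinuous by Fatou's lemma. Hence a solution exists.

Under (7), the input has distribution function $G^*$ and vanishes almost surely when $f^*=0$. By Lemma 1, each stage costs $J^*$.

The point $\theta=1$, $G=1_{[0,\infty)}$ satisfies the power constraint strictly. By convex duality there is $\mu\ge0$ such that
$$c\theta+\mathcal D(G)+\mu\big(\mathcal P_0(G)-P_T\theta\big)\ge J^* \tag{8}$$
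for all $\theta$ and all $G\in\mathcal K(\theta,A)$, with equality at $(\theta^*,G^*)$. By Lemma 4, (8) holds for every $(\theta,A)$-profile.

Consider one-stage policies in the stated class, with $\theta=\mathbb P(U=1)$ and $\mathbb E\,g(X)^2<\infty$. If $g$ is bounded, Lemma 6 supplies a $(\theta,A)$-profile with $\mathcal P_0(G)\le\mathbb E\,g(X)^2$. Therefore
$$c\theta+D(g)+\mu\big(\mathbb E\,g(X)^2-P_T\theta\big)\ge J^*. \tag{9}$$
If $g$ is unbounded, clip it to $[-L,L]$. This preserves regularity and does not increase the power. By Lemma 1, it increases $D$ by at most $\mathbb E[X^2;|g(X)|\ge L-1]$. Letting $L\to\infty$ proves (9) in general.

At stage $t$ of a multistage strategy, condition on $(X_{1:t-1},V_{1:t-1})$. The current source and noise are independent of these variables, so (9) applies. Taking expectations and using (1) shows that the stage costs at least $J^*$. ∎

Once $\theta^*$ and $\mu$ are fixed, (8) says that $G^*$ minimizes
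$$\mathcal D(G)+\mu\mathcal P_0(G)=\int_0^1\sum_{u\in w+\mathbb Z}\Big[C\big(G(u),G(u+1)\big)+2\mu|u|\bar G(u)\Big]dw \tag{10}$$
over all $(\theta^*,A)$-profiles. No constraint links different values of $w$. This leads to an equation for the inverse encoder $\tau(u)=Q(G^*(u))$.

**Theorem 2.** *Let $h_\pm(u)=h^*(u\pm\frac12)$. These are the centroids of the cells $[\tau(u),\tau(u+1)]$ and $[\tau(u-1),\tau(u)]$, respectively.*

*1) For almost every $u\in(0,A)$ with $G^*(u)<1$, both cells are nonempty and*
$$\tau(u)=\max\left\{\beta^*,\ \frac{h_+(u)+h_-(u)}2+\frac{\mu u}{h_+(u)-h_-(u)}\right\}. \tag{11}$$

*2) Suppose that $p_X>0$ on $\mathbb R$ and $A=\infty$. Then $\mu>0$, (11) holds for almost every $u>0$, and*
$$g^*(x)\sim\left(\frac{9x^2}{8\mu}\right)^{1/3}\quad\text{as }x\to\infty .$$

*3) Under the assumptions of part 2, let $G\in\mathcal K(\theta^*,\infty)$ have nonempty cells whose thresholds and centroids satisfy (11) for almost every $u>0$. Then $G$ minimizes (10).*

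*Proof.* 1) For almost every $u$, the value $G^*(u)$ minimizes (10) with the other values on its lattice $u+\mathbb Z$ fixed. Otherwise a change on a subset of a unit interval would lower the integral. By (4), the derivative with respect to this value is
$$(\tau-h_-)^2-(\tau-h_+)^2-2\mu u. \tag{12}$$

If the left cell were empty and the right cell nonempty, the first term would vanish. Raising $G^*(u)$ would then lower the cost. When $G^*(u)<1$, some later cell on the lattice is nonempty, so both cells adjacent to $\tau(u)$ are nonempty. Consequently (12) is zero if $\tau(u)>\beta^*$, and is nonnegative if $\tau(u)=\beta^*$. This is (11).

2) Let $a=\min(1,\sqrt{P_T})$, and send $a\operatorname{sgn}(X)$ when $|X|>\beta$. With $\theta=\mathbb P(|X|>\beta)$, this costs at most $\mathbb EX^2+\theta(c-a\beta^2)$. For large $\beta$ it is better than never transmitting, so $\theta^*>0$.

The infimum of $\mathcal D$ over $\mathcal K(\theta^*,\infty)$ is $C(\theta^*/2,1-\theta^*/2)$, approached by quantizing the tails finely. It is not attained, because the tails always add positive distortion. Hence $\mu>0$.

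By (2), the derivative (12) tends to $+\infty$ as a threshold moves to infinity, when the preceding threshold is below $+\infty$ and held fixed. Induction along each lattice gives $G^*(u)<1$ for almost every $u>0$. Thus (12) vanishes for almost every large $u$.

For such $u$, (2) bounds both $h_+(u)-\tau(u)$ and $h_-(u)-\tau(u-1)$. Therefore
$$\tau(u)-\tau(u-1)=\sqrt{2\mu u}+O(1).$$
Summing, and using the monotonicity of $\tau$, gives $\tau(u)\sim\frac23\sqrt{2\mu}\,u^{3/2}$. Inverting proves the claim.

3) Let $G'$ be another $(\theta^*,\infty)$-profile. On each lattice, sum the tangent inequality for $C$ at $G$ over finitely many consecutive cells, and add the power terms. By (11) and symmetry, each interior threshold contributes a nonnegative amount. By (2) and (12), the two boundary terms are $O\big(|u|(\bar G(u)+\bar G'(u))\big)$. They tend to zero for almost every offset, because $\mathcal P_0(G)$ and $\mathcal P_0(G')$ are finite. ∎

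For a uniform source, both problems have explicit solutions.

**Theorem 3.** *Let $X$ be uniform on $[-\frac12,\frac12]$, and let $A=\infty$. Define*
$$q(y)=2\sqrt{\big(\kappa(y)-\mu y^2\big)_+}\,,\qquad m^*=\frac1{12}\int q^3,$$
*where the $1$-periodic function $\kappa$ and the constant $\mu>0$ are chosen so that*
$$\sum_{n\in\mathbb Z}q(y+n)=1,\qquad \int y^2q(y)\,dy=P_T+\frac1{12}.$$
*Such a choice exists, and the following statements hold over all strategies.*

*1) In Problem 1 with $c=0$, the optimal cost per stage is $m^*$. An optimal encoder $g^*$ is the generalized inverse of*
$$\tau(u)=-\tfrac12+\sum_{n\ge0}q\big(u-\tfrac12-n\big).$$
*If $\gamma\le1$, then $g^*(x)=\sqrt\gamma\,x$ and $m^*=\frac1{12}(1-\frac12\sqrt\gamma)$. If $\gamma>1$, no affine encoder is optimal.*

*2) In Problem 2 with $0\le c<\frac14$, it is optimal to transmit exactly when $|X|>\beta$, where $\beta\in(0,\frac12)$ is the unique solution of*
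$$\beta^2=c+3m^*\big(\tfrac12-\beta\big)^2 .$$
*The encoder rescales $|X|$ from $[\beta,\frac12]$ to $[-\frac12,\frac12]$ and uses the code of part 1. If $c\ge\frac14$, it is optimal never to transmit.*

*Proof.* 1) We may take $\theta^*=1$. The argument in Theorem 2 gives $\mu>0$, so the power constraint is tight. By Lemma 4, $G^*$ minimizes $\mathcal D+\mu\mathcal P_0$ over all profiles.

For any profile, put $q(y)=G(y+\frac12)-G(y-\frac12)$. Then $\sum_nq(y+n)=1$. The identity $C(a,b)=(b-a)^3/12$ and summation by parts give
$$\mathcal D(G)=\frac1{12}\int q^3,\qquad \mathcal P_0(G)=\int y^2q-\frac1{12}.$$
On each lattice we therefore minimize the strictly convex function $\sum(q^3/12+\mu y^2q)$ over probability vectors. The optimality condition is
$$q(y)^2/4+\mu y^2\ge\kappa,\quad\text{with equality when }q(y)>0. \tag{13}$$
This gives the formulas for $q$ and $\tau$. Theorem 1 gives optimality.

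Let $\alpha=\sqrt\gamma\le1$, $\mu=1/(4\alpha)$, and let $G$ be the distribution function of $\alpha X$. By symmetry, it suffices to check (13) on the lattices $u+\frac12+\mathbb Z$ with $0\le u\le\frac12$. The only possible nonzero masses are $G(u)$ at $u-\frac12$ and $1-G(u)$ at $u+\frac12$. They satisfy
$$G(u)^2-(1-G(u))^2\le8\mu u,$$
with equality if $G(u)<1$. Every other lattice point satisfies $\mu y^2\ge\mu(u-\frac12)^2+\frac14$. Hence (13) holds, and $\int q^3=1-\alpha/2$.

Now let $\alpha=\sqrt\gamma>1$. The optimal input law is unique, symmetric, and of power $P_T$, so an optimal affine encoder would be $\pm\alpha x$. For $u$ slightly below $\alpha/2$, this encoder gives
$$q(u-\tfrac12)^2-q(u+\tfrac12)^2=\alpha^{-2}\big[1-(\alpha/2-u)^2\big].$$
Condition (13) requires this to equal $8\mu u$, which is impossible.

2) Fix a stage and condition on the past. Let $\Theta$ be the conditional probability of transmission, and let $q_\pm$ be the conditional subdensities of $\tilde Y$ on $\{S=\pm1\}$. A set of probability $s$ has distortion at least $s^3/12$. As in Lemma 1, the conditional distortion is therefore at least
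$$\frac1{12}\Big[(1-\Theta)^3+\int(q_+^3+q_-^3)\Big].$$
Let $\theta=\mathbb E\Theta$. Then $\mathbb E[q_++q_-]=\theta q$, where $q$ is the output density given $U=1$. The corresponding input has power at most $P_T$, so $\frac1{12}\int q^3\ge m^*$ by part 1. By Jensen's inequality, the stage costs at least
$$c\theta+\frac{(1-\theta)^3}{12}+\frac{m^*\theta^3}{4}.$$
The stated code attains this value with $\theta=1-2\beta$. The expression is strictly convex in $\theta$, with derivative $c-\beta^2+3m^*(\frac12-\beta)^2$. This determines the minimizer. ∎

We finally consider Problem 2 for a general source, with inputs in $[0,A]$. This models a link that sends a magnitude over the noisy channel and a sign over the side channel. If $P_T\ge A^2$, a shift of the input turns it into the model of [1] with the peak constraint $|Y|\le A/2$ in place of the average constraint.

Put $Z=S(1+Y)$. The pair $(S,\tilde Y)$ carries the same information as $Z+V'$, where $V'=SV$ if $S\ne0$ and $V'=V$ otherwise. The noise $V'$ is uniform and independent of the source. The input $Z$ is always sign-preserving, and $Y=(|Z|-1)_+$. This leads to the convex program
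$$J_2^*=\min\big\{c\theta+\mathcal D(G):\ 0\le\theta\le1,\ G\in\mathcal K(\theta,A+1)\text{ flat},\ \mathcal P_1(G)\le P_T\theta\big\}. \tag{14}$$

Let $\beta_0$ be the unique positive solution of $\beta=\mathbb E[X-\beta\mid X>\beta]$. It equals $1$ for the density $\frac12e^{-|x|}$, and is about $0.612$ for the standard Gaussian density.

**Theorem 4.** *Consider Problem 2 with inputs in $[0,A]$. The program (14) has a solution $(\theta^*,G^*)$. The policies (7), applied to $Z$ and $Z+V'$, have cost $TJ_2^*$.*

*1) For every $c\ge0$, they are optimal among all strategies with a symmetric schedule.*

*2) If $\beta^*>\beta_0$, they are optimal among all strategies. This condition holds whenever $c\ge\beta_0^2$.*

*Proof.* Existence and achievability follow as in Theorem 1. The point $\theta=1$, $Z=\pm1$ satisfies the power constraint strictly. Hence there is $\mu\ge0$ such that
$$\mathcal L(\theta,G):=c\theta+\mathcal D(G)+\mu\big(\mathcal P_1(G)-P_T\theta\big)\ge J_2^* \tag{15}$$
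for all flat $G\in\mathcal K(\theta,A+1)$, with equality at $(\theta^*,G^*)$.

1) Apply Case II of Lemma 6 to $Z$. For every offset, $B_0$ is the silent set, and its centroid is zero. The first step therefore places both of its pieces next to the origin, and the second step is not needed. The resulting profile is flat. Lemma 4 and (15), with the clipping and conditioning used in Theorem 1, give the lower bound.

2) For an arbitrary schedule, the profile from Lemma 6 need not be flat. It suffices to extend (15) to all $G\in\mathcal K(\theta,A+1)$.

First suppose that $\beta=Q(1-\theta/2)\ge\beta_0$. If $\theta=0$, then $G$ is already flat. Otherwise, replace $G$ by $\theta/2$ on $(-1,0)$ and by $1-\theta/2$ on $(0,1)$. This leaves $\mathcal P_1$ unchanged.

For each offset $w$, the distortion is a convex function of $(G(w-1),G(w))$. If $G(w)$ has changed, then (4) shows that the partial derivative in $G(w)$ at the new point is at least
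$$\beta^2-\big(\mathbb E[X-\beta\mid X>\beta]\big)^2\ge0 .$$
Similarly, if $G(w-1)$ has changed, the partial derivative in $G(w-1)$ is nonpositive. The replacement thus does not increase $\mathcal D$, and (15) holds for $(\theta,G)$.

Now take any $(\theta,G)$, and consider $(1-\varepsilon)(\theta^*,G^*)+\varepsilon(\theta,G)$. Since $\beta^*>\beta_0$, its threshold exceeds $\beta_0$ for small $\varepsilon>0$. By convexity,
$$J_2^*\le(1-\varepsilon)J_2^*+\varepsilon\,\mathcal L(\theta,G).$$
This proves (15) in general.

It remains to check the condition on $c$. If $\theta^*=0$, then $\beta^*=Q(1)>\beta_0$. Otherwise let $D_1>0$ be the contribution of the transmitted values to $\mathcal D(G^*)$. For $0<\eta<1$, multiply $\theta^*$ and $\bar G^*$ by $\eta$. The new pair is feasible. Since $C$ is convex and $C(0,0)=C(1,1)=0$, its cost is at most
$$c\eta\theta^*+\mathbb E\big[X^2;|X|\le Q(1-\eta\theta^*/2)\big]+\eta D_1 .$$
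This expression equals $J_2^*$ at $\eta=1$, so its left derivative there is nonpositive. That is, $\theta^*(c-\beta^{*2})+D_1\le0$. Hence $\beta^*>\sqrt c$. ∎

For the Laplace source of [1], the program (14) reduces to a scalar recursion. Memorylessness is used in the same way in Sullivan's design of Laplace quantizers [16].

**Corollary 1.** *In Theorem 4, let $p_X(x)=\frac12e^{-|x|}$ and $A=\infty$. For $\mu>0$, the equation*
$$v_\mu(u)=\min_{\ell\ge0}\Big\{1-e^{-\ell}-\frac{\ell^2}{e^\ell-1}+e^{-\ell}\big[2\mu u+v_\mu(u+1)\big]\Big\},\qquad u>0, \tag{16}$$
*has a unique solution with values in $[0,1]$, and a unique minimizer $\ell_\mu(u)$. The optimal threshold in (14) is*
$$\beta^*=\sqrt{c+m^*},\qquad m^*=\max_{\mu>0}\Big[\int_0^1v_\mu(w)\,dw-\mu P_T\Big].$$
*For a maximizing $\mu$, the optimal map from $|X|$ to $Y$ is the generalized inverse of*
$$u\mapsto\beta^*+\sum_{0\le n<u}\ell_\mu(u-n),\qquad u>0.$$

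*Proof.* Given a transmission, $|X|-\beta$ is unit exponential for every $\beta$. The least conditional distortion $m^*>0$ therefore does not depend on $\beta$. The cost $\mathbb E[X^2;|X|\le\beta]+(c+m^*)e^{-\beta}$ is minimized at $\sqrt{c+m^*}$, as in [1].

For a unit exponential variable, the cell $[0,\ell]$ has distortion $\sigma(\ell)=1-e^{-\ell}-\ell^2/(e^\ell-1)$. At offset $w$, successive cell widths $\ell_0,\ell_1,\dots$ have Lagrangian cost
$$\sum_{n\ge0}e^{-(\ell_0+\dots+\ell_{n-1})}\big[\sigma(\ell_n)+2\mu(w+n)e^{-\ell_n}\big].$$
Its infimum lies in $[0,1]$ and satisfies (16). The minimizer in (16) is finite, since the expression is below its limit $1$ for large $\ell$. It is unique because the expression is strictly convex in $e^{-\ell}$, by the proof of Lemma 3.

The map $r\mapsto\min_\ell[\sigma(\ell)+e^{-\ell}r]$ is nondecreasing and concave on $[0,\infty)$, with values in $[0,1]$. Its slope on $[r,\infty)$ is thus at most $1/r$. Iterating (16) proves that $v_\mu$ is unique.

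Lemma 4 and convex duality now give the formula for $m^*$. The dual function vanishes at $\mu=0$, so its maximum is attained at some $\mu>0$. The optimal profile must use the widths $\ell_\mu(w+n)$ for almost every $w$, which gives the encoder. ∎

**Remark 2.** The rearrangement in Lemma 4 is of the kind used for nonlocal phase transition energies [17]. Its role here, together with Lemmas 5 and 6, is to show that knowledge of the offset does not lower the optimal cost in the cases covered above.

## V. Conclusions

Over a uniform noise channel, joint scheduling and coding of an even log-concave source reduces to a convex program at every power level, within the classes stated in Theorems 1 and 4. The solution combines a threshold schedule with an encoder that realizes a continuum of optimal quantizers simultaneously. It is optimal over all strategies in the cases specified in Theorems 1, 3 and 4.

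Two cases remain open. The first is whether an encoder that is not regular can do better in Problem 1 for a nonuniform source with $A>1$. The second is Problem 2 for a nonuniform source with two-sided inputs and an average power constraint. In both, the best quantizers for different offsets might order their cells differently, and Lemma 6 does not cover that possibility.
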